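# Integration of probability and nonprobability survey data when it is not known which adjustment is valid

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly robust (DR) estimator based on a nonprobability sample can be combined with the Hajek estimator from a probability survey to reduce variance, provided that the DR estimator is valid. Analysts often have several DR estimators, from different samples or different covariates, and use the probability survey to decide which to trust. We determine how much can be gained when at least $s$ of $K$ candidate estimators are valid and the others have arbitrary biases. For every $K$, and however the candidates are correlated, a simple rank-based estimator has uniformly smaller asymptotic mean squared error than the Hajek estimator. The largest reduction that any estimator can guarantee is of order $M^{-2}\log M$ for large $M=K/s$. We obtain the exact leading constant when the candidates share their sampling error, and when they come from independent samples and $s=1$. In the latter case the constant does not depend on the sizes of those samples. Confidence intervals of fixed length can be shortened by a proportion of order $M^{-2}$, and no more.

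## 1 Introduction

Nonprobability samples are cheap, but their selection mechanism is unknown. DR estimators adjust for selection using covariates that are also measured in a probability survey [6]. They are valid if selection is independent of the outcome given those covariates and one of two nuisance models is correctly specified. When the probability survey also measures the outcome, Seaman et al. (2025) [17] show how to combine a valid DR estimator with the Hajek estimator, and they quantify the gain in efficiency. Morikawa and Kim (2026) [15] derive efficiency bounds under a correctly specified selection model.

In practice it is rarely known which adjustment is valid. The application of Seaman et al. involves four online surveys and 14 covariates. Adjusting for age and region gave an estimate far from the Hajek estimate, whereas adjusting for all 14 covariates gave one that agreed with it and was then pooled with it. This raises a basic question. If the probability survey is used both to choose an adjustment and to estimate the mean, how much of the gain is left?

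With no assumption about bias, the answer is that nothing can be guaranteed. Test-and-pool methods [7] and related estimators [1, 3, 5] gain when the bias is small and lose when it is moderate. Lin et al. (2026) [13] treat several biased estimators by sensitivity analysis. Multiply robust estimators [9] allow several working models, but all under one ignorability assumption. The assumption that some unknown members of a list are valid has been used with invalid instruments, either with a plurality condition [8] or to form unions of confidence intervals [10]. It has also been used to test a null hypothesis through a product of estimators [20]. To our knowledge, the minimax gain over an unbiased estimator under this assumption has not been determined.

In this article we determine it. Section 2 describes the problem and its large-sample normal model. Section 3 gives simple estimators that improve uniformly on the Hajek estimator. Section 4 contains the main results, which are matching upper and lower bounds on the gain. Section 5 concerns confidence intervals, Section 6 illustrates the results using figures reported by Seaman et al., and Section 7 contains a discussion. Proofs are in the Appendices.

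## 2 Sampling framework

### 2.1 Candidate estimators

Let $\bar Y$ be the mean outcome in a finite population or domain. Let $\hat\mu_H$ be its Hajek estimator from a probability sample of size $n$, called Sample A. A *candidate* is a DR estimator defined by a nonprobability sample, a set of covariates and a pair of nuisance models. Different candidates may use the same sample. Denote the candidates by $\hat\mu_1,\dots,\hat\mu_K$.

We assume that, along a sequence of populations and samples,
$$
\sqrt n\,\big(\hat\mu_H-\bar Y,\ \hat\mu_1-\bar Y-d_1,\ \dots,\ \hat\mu_K-\bar Y-d_K\big)\to N(0,\Sigma) \tag{1}
$$
in distribution, and that $\Sigma$ can be estimated consistently. The biases $d_k$ are nonrandom and may vary with $n$. Assumption (1) is the usual consequence of Taylor linearisation, and it allows a complex design for Sample A. The appendix of [17] discusses variance estimation when selection depends on the outcome.

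Candidate $k$ is *valid* if $\sqrt n\,d_k\to0$. We assume that at least $s\ge1$ candidates are valid, and write $M=K/s$.

### 2.2 The normal model

The large-sample form of the problem is to estimate $\theta$ from
$$
H=\theta+e,\qquad D_k=\theta+\delta_k+e_k\quad(k=1,\dots,K),\qquad (e,e_1,\dots,e_K)\sim N(0,\Sigma). \tag{2}
$$
Here $\Sigma$ is known, at least $s$ of the $\delta_k$ are zero, and the parameters are otherwise unrestricted.

Let $V=\mathrm{Var}(H)$, and assume that $\mathrm{Cov}(H,H-D_k)\ne0$ for each $k$. Define the standardised contrast
$$
Z_k=\pm(H-D_k)/\mathrm{sd}(H-D_k),
$$
with the sign chosen so that $r_k=\mathrm{Cov}(H,Z_k)>0$. Then $Z_k\sim N(b_k,1)$, and $b_k=0$ exactly when candidate $k$ is valid.

If candidate $k$ were known to be valid, the combined estimator of Seaman et al. would be $H-r_kZ_k$, with variance $V-r_k^2$. Define
$$
v=\min_k r_k^2,\qquad v^*=\mathrm{Var}\{E(e\mid Z_1,\dots,Z_K)\}.
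$$
Thus $v$ is the smallest reduction in variance from one candidate known to be valid, and $v^*$ is the reduction if all were known to be valid. We have $0<v\le v^*\le V$.

The *guaranteed gain* is
$$
\Gamma=V-\inf_T\ \sup_{\theta,\delta}\ E(T-\theta)^2,
$$
where $T$ ranges over all estimators. Randomised estimators may be included, since averaging over the randomisation does not increase mean squared error (MSE). When $s<K$, every linear estimator other than $H$ has unbounded MSE.

### 2.3 Two covariance structures

Our general results allow any $\Sigma$. Two cases are of particular interest.

*Common error.* Here $e_1=\dots=e_K$, so that $v=v^*$. This idealises adjustments of one sample that differ in bias but not in sampling error.

*Independent panels.* Here
$$
e=e_0+\sigma_A\xi_0,\qquad e_k=e_0-\sigma_A\tau_k\xi_k, \tag{3}
$$
where the $\xi_k$ are standard normal and all terms are independent. This is the structure found in Section 5 of [17], applied to $K$ separate nonprobability samples with the same covariates. The term $e_0$ is the error from estimating the covariate distribution with Sample A. The variance $\sigma_A^2$ is the part of $V$ that the covariates do not explain, and $\tau_k^2$ is inversely proportional to the size of panel $k$. We have $r_k^2=\sigma_A^2/(1+\tau_k^2)$ and $v^*\le\sigma_A^2$.

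Model (2)–(3) is exact in the following example. In Sample A, let the $X$ values be independent normal with unknown mean $\mu_X$, and let $Y-X$ be independent normal with mean $\theta-\mu_X$. In panel $k$, let $X$ have a fixed distribution and let the mean of $Y-X$ be shifted by $\delta_k$. Take all variances as known. Let $H$ be the mean of $Y$ in Sample A, and let $D_k$ be $\bar X_A$ plus the mean of $Y-X$ in panel $k$.

Then $(H,D,\bar X_A)$ is sufficient. Choose $\mu_X$, as a function of $(\theta,\delta)$, so that the residual of $\bar X_A$ on $(H,D)$ has mean zero. In this submodel $(H,D)$ is sufficient. So in this example our upper bounds on the gain apply to every estimator based on the individual data.

## 3 Combining the Hajek estimator with several candidates

Let $R$ be the number of positive $Z_k$. In the usual case, where $\mathrm{Cov}(H,D_k)<V$, this is the number of candidates that lie below the Hajek estimate.

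**Theorem 1.** *The following hold in model (2) for any $\Sigma$.*

*(a) Let $-1\le y_0\le\dots\le y_K\le1$. If at least one candidate is valid, the estimator $H-\sqrt{2v/\pi}\;y_R$ has MSE at most*
$$
V-\frac{2v}{\pi}\min_{1\le j\le K}\Big\{y_j-y_{j-1}-\tfrac12\big(y_j^2+y_{j-1}^2\big)\Big\}.
$$

*(b) If at least $s$ candidates are valid, the estimator*
$$
H-\sqrt{2v/\pi}\;\frac{s}{K^2}\sum_{k=1}^K\mathrm{sign}(Z_k)
$$
*has MSE at most $V-2v/(\pi M^2)$.*

*If no candidate is valid, both estimators have MSE at most $V+2v/\pi$.*

Good choices for part (a) when $K$ is small are as follows.

| $K$ | $y_0,\dots,y_K$ | Guaranteed reduction in MSE |
|---|---|---|
| 2 | $-1,\ 0,\ 1$ | $0.318\,v$ |
| 3 | $-1,\ -(3-2\sqrt2),\ 3-2\sqrt2,\ 1$ | $0.199\,v$ |
| 4 | $-1,\ -1/4,\ 0,\ 1/4,\ 1$ | $0.139\,v$ |

These estimators do not use the covariances between candidates. To apply them to survey data, replace $H$ by $\hat\mu_H$ and compute $Z_k$ and $v$ from estimated variances and covariances.

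Under (1), every subsequence has a further subsequence along which each $\sqrt n\,d_k$ converges in $[-\infty,\infty]$. By the continuous mapping theorem, $\sqrt n$ times the estimation error then has the limit distribution given by model (2). The bounds of Theorem 1 extend to infinite $b_k$ by dominated convergence. They therefore bound the second moment of every such limit, whatever the sequence of biases.

Grossly biased candidates can be removed at no asymptotic cost. Draw $c_n$ uniformly from $[\log n,2\log n]$, and discard candidates whose estimated $|Z_k|$ exceeds $c_n$. The estimated $Z_k$ is $b_{k,n}\{1+o_p(1)\}+O_p(1)$, where $b_{k,n}$ is the standardised bias. With probability tending to one, the retained set is therefore $\{k:|b_{k,n}|\le c_n\}$. This set contains the valid candidates and does not depend on the data, so Theorem 1 applies to it. If only $s$ candidates remain, they can be pooled linearly.

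## 4 Efficiency gain of the best combined estimator

Let $I_m$ be the infimum of the Fisher information $\int f'^2/f$ over mixtures $f$ of at most $m$ normal densities with unit variance.

**Theorem 2.** *For all $K$, $s$ and $\Sigma$, we have $\Gamma\le v^*I_{\lfloor M\rfloor}$. Moreover, as $M\to\infty$,*
$$
\{2-o(1)\}\,v\,\frac{\log M}{M^2}\ \le\ \Gamma\ \le\ \{2+o(1)\}\,v^*\,\frac{\log M}{M^2}, \tag{4}
$$
*where the $o(1)$ terms depend only on $M$.*

Together with Theorem 1(b), this shows that there are absolute constants $c,C>0$ such that, for every $M\ge1$,
$$
c\,v\,\frac{1+\log M}{M^2}\ \le\ \Gamma\ \le\ C\,v^*\,\frac{1+\log M}{M^2}.
$$
Thus the fraction of valid candidates determines the order of the gain. Even if the valid candidates had no sampling error at all, the proportional reduction in MSE would be only about $2M^{-2}\log M$.

With common error the two sides of (4) agree, and $\Gamma\sim2vM^{-2}\log M$. A by-product is that $I_m\sim2m^{-2}\log m$. With independent panels the two sides differ, and it is the upper bound that is attained when $s=1$.

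**Theorem 3.** *Suppose that (3) holds, that $s=1$, and that $\max_k\tau_k\le\tau$ for a fixed $\tau<\infty$. Then, as $K\to\infty$,*
$$
\Gamma=\{2+o(1)\}\,\sigma_A^2\,\frac{\log K}{K^2}.
$$

The leading term does not involve the $\tau_k$. When the valid panel is known, its size determines the gain $\sigma_A^2/(1+\tau_k^2)$. When it is one of many, enlarging all the panels has no first-order effect on what can be guaranteed.

The rate has a simple explanation. Suppose that $V=1$ and that the candidates are noiseless points at spacing $d$, one of which is $\theta$. Moving $H$ towards the middle of their range gains about $4\pi^2/(Kd)^2$. Moving it towards the nearest point gains roughly $\exp(-4\pi^2/d^2)$. These balance when $d^2\approx2\pi^2/\log K$.

The harder task is to show that no other arrangement of biases is worse. Our estimator adds two corrections to $H$. The first is a tangent function of a smoothed rank, and it suffices when many candidates lie near $H$. The second is a small oscillating term, which supplies the gain when few do.

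Several ingredients come from earlier work. The squared-cosine prior and the tangent rule are those of Levit [12] and Bickel [2] for a bounded normal mean. Approximation by finite normal mixtures is studied in [14, 18, 19], and trigonometric moments are used for this purpose in [14, 18]. We split normal observations by adding noise, as in [16]. The proof of Theorem 3 uses a product that vanishes when one factor is valid, an idea used for testing in [20].

## 5 Confidence intervals

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(1-\alpha/2)$. For $0<\gamma<c$, define
$$
T_\gamma=H-\gamma\sqrt V\,K^{-1}\sum_k\mathrm{sign}(Z_k).
$$

**Theorem 4.** *If at least $s$ candidates are valid, then*
$$
P\big(|T_\gamma-\theta|\le c\sqrt V\big)\ \ge\ 2\Phi(c)-1+\frac{2\gamma}{M}\,\phi(c)\Big[2\Phi\big\{(c-\gamma)\sqrt{v/V}\big\}-1\Big]-\phi(1)\gamma^2. \tag{5}
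$$
*Let $L^*$ be the infimum of the lengths of fixed-length intervals that have coverage at least $1-\alpha$ throughout model (2). Then*
$$
\frac{c_1}{M^2}\ \le\ 1-\frac{L^*}{2z\sqrt V}\ \le\ \frac{c_2}{M^2},
$$
*where $c_1>0$ depends only on $\alpha$ and $v/V$, and $c_2$ depends only on $\alpha$.*

Inequality (5) gives a computable interval that is always shorter than the Hajek interval. It carries over to survey data by the argument of Section 3. The logarithmic factor in Theorem 2 is not available for these intervals. The proof uses a lattice prior, as in [21].

## 6 Illustration: Natsal-3

Seaman et al. report standard errors of 0.0034 for the Hajek estimator and 0.0033 for a DR estimator, with correlation 0.454. These give $v/V\approx0.3$. Their other adjustment, for age and region only, lay more than nine standard errors from the Hajek estimate. Screening is intended to remove such a candidate, so our results do not call their combined estimate into question.

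Suppose instead that several candidates of this precision had survived screening, with only one assumed to be valid. For $K=2$, 3 and 4, Theorem 1(a) guarantees reductions in MSE of about 10%, 6% and 4%, in place of 30%. Suppose that all $2^{14}$ subsets of the covariates were candidates, with no known relation between their biases. The leading term of the upper bound in (4) is then at most about $7\times10^{-8}\,V$.

An analyst who pools with the closest candidate will nevertheless report a 30% reduction. Under common error, as the biases fill an increasingly wide and fine grid, this pooled estimate converges to $H$. The coverage of its nominal 95% interval then converges to $2\Phi(1.96\sqrt{0.7})-1\approx0.90$.

## 7 Discussion

We have studied the use of a probability survey both to choose among adjustments of nonprobability data and to estimate a mean. Knowing that one of finitely many candidates is valid always permits a uniform improvement on the Hajek estimator. However, the improvement falls almost as the square of the number of candidates. Agreement with the probability survey therefore cannot replace a short list of adjustments that is justified in advance.

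The results have three limitations. First, the sharp bounds concern model (2), in which the sample sizes have already tended to infinity and the biases of invalid candidates are unrestricted. Known relations between those biases could permit larger gains. Second, the estimators that attain the leading constants are intended as proofs of attainability, and we expect their convergence in $M$ to be slow. Those of Theorem 1 are the ones to use for small $K$. Third, for general $\Sigma$ the leading constant lies between $2v$ and $2v^*$. We have shown that both ends are attained, but have not determined the constant for every covariance structure.

# Appendices

We repeatedly use the fact that an estimator $H-g$ has MSE $V-\{2E(eg)-E(g^2)\}$.

## A1 Proof of Theorem 1

Put $\kappa=2\phi(0)=\sqrt{2/\pi}$.

**Part (b).** We have $E\{e\,\mathrm{sign}(Z_k)\}=2r_k\phi(b_k)$. This is nonnegative for all $k$, and at least $\kappa\sqrt v$ for valid $k$. So, for $g=\eta\sum_k\mathrm{sign}(Z_k)$ with $\eta>0$,
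$$
2E(eg)-E(g^2)\ge2\eta s\kappa\sqrt v-\eta^2K^2.
$$
Taking $\eta=s\kappa\sqrt v/K^2$ gives the result.

**Part (a).** By adding small independent noise and passing to the limit, we may assume that $Z$ has a nonsingular covariance matrix.

Write $h_j=\kappa y_j$. Let $R_k$ be the number of positive contrasts other than $Z_k$, and define
$$
J_k=h_{R_k+1}-h_{R_k}\ge0,\qquad t_k=\phi(b_k)\,E(J_k\mid Z_k=0).
$$
Gaussian integration by parts gives
$$
E(e\,h_R)=\sum_kr_kt_k\ge\sqrt v\sum_kt_k. \tag{A1}
$$

Suppose that candidate 1 is valid. Write $Z_k=c_k+\rho_kZ_1$, where the vector $c$ is independent of $Z_1$ and $|\rho_k|\le1$. Given $c$, the quantity $h_R^2$ is a step function of $Z_1$. It can jump at zero, and at $u_k=-c_k/\rho_k$ for each $k\ge2$ with $\rho_k\neq0$.

The jump at $u_k$ has size at most $2\kappa J_k$, with $J_k$ evaluated at $Z_1=u_k$. The variable $Z_1$ lies beyond $u_k$, on the side away from zero, with probability $\Phi(-|u_k|)\le\phi(u_k)/\kappa$. Also $E\{\phi(u_k)J_k\}=|\rho_k|t_k$, by the change of variable from $Z_1$ to $Z_k$. Hence
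$$
E(h_R^2)\le\tfrac12E\big(h_{R_1}^2+h_{R_1+1}^2\mid Z_1=0\big)+2\sum_{k\ge2}t_k.
$$
Combining this with (A1), the gain from $g=\sqrt v\,h_R$ is at least
$$
v\,E\Big\{\kappa\big(h_{R_1+1}-h_{R_1}\big)-\tfrac12\big(h_{R_1}^2+h_{R_1+1}^2\big)\ \Big|\ Z_1=0\Big\}.
$$
This proves (a).

For both estimators, $E(eg)\ge0$ and $g^2\le2v/\pi$ whatever the biases. This proves the last statement. ∎

## A2 Upper bounds in Theorems 2 and 3

### A2.1 Reduction to a normal mixture

Let $P=E(e\mid Z)$, so that $\mathrm{Var}(P)=v^*$. We can write
$$
e=P+e^\circ,\qquad Z_k=b_k+(r_k/v^*)P+\omega_k,
$$
where $P$, $e^\circ$ and $\omega$ are independent.

Let $B$ have any distribution on at most $\lfloor M\rfloor$ points. Assign one of these points, $a_k$, to each candidate, using each point at least $s$ times. Consider the prior
$$
b_k=\frac{r_k}{\sqrt{v^*}}(B-a_k),\qquad \theta=\theta_0+\sqrt{v^*}\,B,
$$
where $\theta_0$ is an independent centred normal variable. At least $s$ of the $b_k$ are zero.

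Put $X=B+P/\sqrt{v^*}$, so that $X\mid B\sim N(B,1)$. Then
$$
H=\theta_0+e^\circ+\sqrt{v^*}X,\qquad Z_k=\frac{r_k}{\sqrt{v^*}}(X-a_k)+\omega_k.
$$
The data are thus a function of $(\theta_0+e^\circ,X,\omega)$. The Bayes risk is therefore at least
$$
\mathrm{Var}(\theta_0\mid\theta_0+e^\circ)+v^*E\{\mathrm{Var}(B\mid X)\}.
$$
As $\mathrm{Var}(\theta_0)\to\infty$, the first term tends to $V-v^*$. By Brown's identity [4], $E\{\mathrm{Var}(B\mid X)\}=1-\int f'^2/f$, where $f$ is the density of $X$. Hence $\Gamma\le v^*I_{\lfloor M\rfloor}$.

### A2.2 A mixture with small Fisher information

We show that $I_m\le\{2+o(1)\}m^{-2}\log m$. Fix $\epsilon>0$. Define $d$ by $2\pi^2/d^2=(1+\epsilon)\log m$, and put $L=md$. Let $u(x)=\cos(\pi x/L)$ for $|x|<L/2$, and $u(x)=0$ otherwise. Define
$$
f(x)=d\sum_{j\in\mathbb Z}u(jd)^2\phi(x-jd),\qquad \vartheta(x)=d\sum_{j\in\mathbb Z}\phi(x-jd).
$$
Then $f$ has at most $m$ components, and $\int f\sim L/2$. By Poisson summation,
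$$
\vartheta(x)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/d^2}\cos(2\pi kx/d).
$$
So $\vartheta-1$, $\vartheta'$ and $\vartheta''$ are all $o(1/L)$, uniformly in $x$.

For fixed $x$, let $Y$ equal $jd-x$ with probability $d\,\phi(x-jd)/\vartheta(x)$. Then
$$
E(Y)=\vartheta'/\vartheta=o(1/L),\qquad E(Y^2)=1+o(1),\qquad E(Y^4)=O(1).
$$
Writing $u_Y=u(x+Y)$, we have $f=\vartheta E(u_Y^2)$ and $f'=\vartheta E(Yu_Y^2)$.

The derivative of $u^2$ is Lipschitz with constant $O(L^{-2})$. Taylor expansion therefore gives $f=u^2+o(1)$ and $f'=(u^2)'+o(1/L)$. Hence, for $|y|<1/2$,
$$
L^2f'(Ly)^2/f(Ly)\to4\pi^2\sin^2(\pi y).
$$

For a dominating bound, let $\tilde Y$ be an independent copy of $Y$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Cov}(Y,u_Y^2)^2=\tfrac14\big[E\{(Y-\tilde Y)(u_Y-u_{\tilde Y})(u_Y+u_{\tilde Y})\}\big]^2\le\frac{\pi^2}{L^2}E(u_Y^2)\,E(Y-\tilde Y)^4.
$$
Since $f'=\vartheta\{\mathrm{Cov}(Y,u_Y^2)+E(Y)E(u_Y^2)\}$, it follows that $f'^2/f=O(L^{-2})$ uniformly in $x$. In particular, the region $L/2\le|x|\le L/2+\sqrt L$ contributes $o(1/L)$ to $\int f'^2/f$.

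Beyond this region, use
$$
f'^2/f\le d\sum_ju(jd)^2(x-jd)^2\phi(x-jd),
$$
whose integral there is exponentially small in $L$. Dominated convergence now gives $\int f'^2/f\sim2\pi^2/L$. Dividing by $\int f$,
$$
I_m\le\frac{4\pi^2+o(1)}{L^2}=\{2(1+\epsilon)+o(1)\}\frac{\log m}{m^2}.
$$
As $\epsilon$ is arbitrary, this proves the upper bound in (4). The upper bound in Theorem 3 follows because $v^*\le\sigma_A^2$. ∎

## A3 A general construction

Let $U_k$ be a nonzero multiple of $Z_k$. Choose the multiples so that $\mathrm{Cov}(H,U_k)=r>0$ for every $k$, and suppose that $\mathrm{Var}(U_k)\le\sigma^2$ for a fixed $\sigma$. Write $\beta=E(U)$ and $\Omega=\mathrm{Var}(U)$.

Let $\mathbf 1$ be the vector of ones, and let $\partial$ denote differentiation in the direction $\mathbf 1$. The vector $U-(r/V)e\mathbf 1$ is independent of $e$. So, by Stein's identity, for bounded $g$ that is Lipschitz in the direction $\mathbf 1$,
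$$
E\{H-rg(U)-\theta\}^2=V-r^2E(2\partial g-g^2). \tag{A2}
$$
This remains true if $g$ also depends on independent auxiliary variables.

Fix $\epsilon\in(0,1/2)$ and put $(p_1,p_2,p_3)=(\epsilon/2,\epsilon/2,1-\epsilon)$. Generate centred normal vectors $\eta^{(1)},\eta^{(2)},\eta^{(3)}$, independently of the data, with
$$
\mathrm{Cov}(\eta^{(i)},\eta^{(j)})=\big(1_{\{i=j\}}/p_i-1\big)\,\Omega.
$$
This is a valid covariance because $\sum p_i=1$. The vectors $U^{(j)}=U+\eta^{(j)}$ are independent, and $U^{(j)}\sim N(\beta,\Omega/p_j)$.

Define
$$
\ell=\log M,\qquad W=\ell,\qquad h=W/2+\ell^{3/4},\qquad \nu=\Big\lfloor\frac{(1-\epsilon)\sqrt{2\ell}\;W}{2\pi}\Big\rfloor.
$$
Then $\nu=O(\ell^{3/2})$, and
$$
\exp\Big\{\frac{2\pi^2j^2}{(1-\epsilon)W^2}\Big\}\le M^{1-\epsilon}\qquad(|j|\le\nu). \tag{A3}
$$
Below, limits are as $M\to\infty$, and error terms depend only on $M$, $\epsilon$ and $\sigma$.

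**Lemma 1.** *Suppose that, for each $S\subseteq\{1,\dots,K\}$ with $|S|\le s\nu$, there is a bounded function $A_S$ of $(U^{(2)},U^{(3)})$ with the following properties for all $\beta\in\mathbb R^K$:*

*(i) $E_\beta(A_S^2)\le M^{2-2\epsilon+o(1)}$;*

*(ii) $W^{-1}\int_{-W/2}^{W/2}E_{\beta+t\mathbf 1}(A_S)\,dt\ge M^{-o(1)}$;*

*(iii) if $\beta$ vanishes on a set $\mathcal V$ of size $s$, then $E_\beta(A_S)\le M|\mathcal V\setminus S|/s$.*

*Then $\Gamma\ge\{2(1-\epsilon)^4-o(1)\}\,r^2\ell/M^2$.*

**Proof.** Set $A_S=0$ when $|S|>s\nu$. Let $S(u)=\{k:|u_k|<h\}$, and let
$$
q=P_\beta\{|S(U^{(1)})|\le s\nu\}
$$
be the probability that few candidates lie near $H$.

*First correction.* Let $\Psi$ be the distribution function of the uniform distribution on $(-h,h)$. Define
$$
\bar R=\frac1K\sum_k\Psi(U^{(1)}_k),\qquad a=\frac{(1-\epsilon)\pi\nu}{hM},\qquad g_1=a\tan\{(1-\epsilon)\pi(\bar R-\tfrac12)\}.
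$$
Then $a^2\sim2(1-\epsilon)^4\ell/M^2$, and $g_1^2\le C_\epsilon a^2$ for a constant $C_\epsilon$. Also,
$$
2\partial g_1=\frac{(1-\epsilon)\pi\,|S(U^{(1)})|}{hK}\Big(a+\frac{g_1^2}{a}\Big).
$$
This is always nonnegative, and it is at least $a^2+g_1^2$ when $|S(U^{(1)})|>s\nu$. Therefore
$$
E(2\partial g_1-g_1^2)\ge a^2-(1+C_\epsilon)a^2q. \tag{A4}
$$

*Second correction.* Draw $t$ uniformly from $(-W/2,W/2)$, independently of everything else. Define
$$
G(x)=A_{S(U^{(1)}+(x-t)\mathbf 1)}\big(U^{(2)}+x\mathbf 1,\ U^{(3)}+x\mathbf 1\big),\qquad g_2=\int_0^tG(x)\,dx.
$$
Adding $y\mathbf 1$ to $U$ replaces $G(x)$ by $G(x+y)$. Hence $\partial g_2=G(t)-G(0)$.

In $G(t)$, the selected set is $S(U^{(1)})$, which is independent of $(t,U^{(2)},U^{(3)})$. So (ii) gives $E\{G(t)\}\ge M^{-o(1)}q$.

In $G(0)$, the selected set is $S(U^{(1)}-t\mathbf 1)$. It omits a valid $k$ only if $|U_k^{(1)}|\ge\ell^{3/4}$. So (iii) gives
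$$
E\{G(0)\}\le2M\exp\{-\epsilon\ell^{3/2}/(4\sigma^2)\}=o(1).
$$

Finally, for each $x$ and $t$ the selected set is independent of $(U^{(2)},U^{(3)})$. So (i) and the Cauchy–Schwarz inequality give $E(g_2^2)\le W^2M^{2-2\epsilon+o(1)}$.

*Combination.* Take $g=g_1+\lambda g_2$, with $\lambda=M^{-2+\epsilon/2}$. In $L^2$ norm,
$$
\|g_1\|\le M^{-1+o(1)},\qquad \lambda\|g_2\|\le M^{-1-\epsilon/2+o(1)}.
$$
Hence $E(g^2)=E(g_1^2)+o(M^{-2})$. The displayed bound on $E\{G(0)\}$ decays faster than any power of $M$, so $\lambda E\{G(0)\}\le o(M^{-2})$. Using (A4),
$$
E(2\partial g-g^2)\ge a^2+q\big\{2M^{-2+\epsilon/2-o(1)}-(1+C_\epsilon)a^2\big\}-o(M^{-2}).
$$
The coefficient of $q$ is positive for large $M$. The result follows from (A2). ∎

## A4 Lower bound in Theorem 2

Take $r=\sqrt v$ and $U_k=(r/r_k)Z_k$, so that $\sigma=1$. Let
$$
F(x)=\sum_{|j|\le\nu}\Big(1-\frac{|j|}{\nu+1}\Big)e^{2\pi ijx/W}
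$$
be the Fejér kernel with period $W$. It is nonnegative, has average 1 over a period, and satisfies $F(0)=\nu+1$ [11].

Obtain $F_k$ from $F$ by multiplying the $j$th coefficient by $\exp\{2\pi^2j^2\mathrm{Var}(U_k^{(3)})/W^2\}$. Then $E\{F_k(U_k^{(3)})\}=F(\beta_k)$. By (A3), $|F_k|\le(\nu+1)M^{1-\epsilon}$. Define
$$
A_S=\nu+1-\frac1s\sum_{k\in S}F_k(U_k^{(3)}).
$$
For $|S|\le s\nu$, the three conditions of Lemma 1 hold as follows.

- We have $|A_S|\le(\nu+1)(1+\nu M^{1-\epsilon})$, which gives (i).
- The average in (ii) equals $\nu+1-|S|/s\ge1$.
- Since $F\ge0$, we have $E_\beta(A_S)\le(\nu+1)|\mathcal V\setminus S|/s$, which gives (iii) for large $M$.

The error terms do not depend on $K$, $s$ or $\Sigma$ except through $M$. Letting $\epsilon\to0$ completes the proof of Theorem 2. ∎

## A5 Lower bound in Theorem 3

Now $s=1$ and $M=K$. Take $r=\sigma_A$ and
$$
U_k=(H-D_k)/\sigma_A=\beta_k+\xi_0+\tau_k\xi_k,
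$$
so that $\sigma^2=1+\tau^2$. Each $U^{(j)}$ has the same form, with independent noise terms scaled by $p_j^{-1/2}$. For $|S|\le\nu$, define
$$
P_S(u)=\prod_{k\in S}\sin^2(\pi u_k/W),\qquad Q_S(u)=\max_xP_S(u+x\mathbf 1).
$$
The function $Q_S$ is continuous, periodic and positive. It is unchanged by adding a multiple of $\mathbf 1$ to $u$.

### A5.1 Stability of the maximum

Put $d=\pi\ell^{1/8}/W$ and $\eta=d^{2/3}$. We first show that
$$
\max_x\prod_{k\in S}\big[\,|\sin\{\pi(u_k+x)/W\}|+d\,\big]^2\le e^{3\nu\eta}Q_S(u)\le M^{o(1)}Q_S(u). \tag{A5}
$$
For any real $\alpha$,
$$
(|\sin\alpha|+d)^2\le(1+\eta)(\sin^2\alpha+\eta^2)\le(1+\eta)\,|\sin(\alpha+i\eta)|^2.
$$
The function $\zeta\mapsto\prod_{k\in S}\sin(\pi u_k/W+\zeta)$ is a trigonometric polynomial of degree at most $\nu$. By the maximum principle, its modulus on $\mathrm{Im}\,\zeta=\eta$ is at most $e^{\nu\eta}$ times its maximum on the real line. This proves the first inequality in (A5). The second holds because $\nu\eta=O(\ell^{11/12})$.

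For any perturbation $y$,
$$
|\sin\{\pi(u_k+y_k)/W\}|\le\{|\sin(\pi u_k/W)|+d\}\max(1,|y_k|/\ell^{1/8}).
$$
Apply (A5) to $u$, and then with the roles of $u$ and $u+y$ exchanged. Both $Q_S(u+y)/Q_S(u)$ and its reciprocal are at most $M^{o(1)}\Lambda(y)$, where
$$
\Lambda(y)=\prod_{k\in S}\max(1,y_k^2/\ell^{1/4}).
$$
If the $y_k$ are independent centred normal variables with bounded variances, then for some $c>0$,
$$
E\{\Lambda(y)^2\}\le\{1+O(e^{-c\ell^{1/4}})\}^\nu=1+o(1).
$$
The shared noise does not affect $Q_S$. Consequently, for $j=2,3$,
$$
E\{Q_S(U^{(j)})/Q_S(\beta)\}^{\pm2}\le M^{o(1)}. \tag{A6}
$$

### A5.2 An unbiased estimator of the product

Put $\kappa_k=2\pi^2\tau_k^2/\{(1-\epsilon)W^2\}$, and define the trigonometric polynomial
$$
T(x)=\prod_{k\in S}\tfrac12\Big[1-e^{\kappa_k}\cos\{2\pi(U_k^{(3)}+x)/W\}\Big]=\sum_{|j|\le\nu}T_je^{2\pi ijx/W}.
$$
Given the shared noise $\xi$ in $U^{(3)}$, the factors are independent, and $T(x)$ has mean $P_S\{\beta+(x+\xi)\mathbf 1\}$. Since $\xi\sim N\{0,1/(1-\epsilon)\}$, the real statistic
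$$
\hat P_S=\sum_{|j|\le\nu}T_j\exp\Big\{\frac{2\pi^2j^2}{(1-\epsilon)W^2}\Big\}
$$
has mean $P_S(\beta)$.

The $k$th factor of $T(x)$ is bounded in absolute value by
$$
e^{\kappa_k}\big[\sin^2\{\pi(U_k^{(3)}+x)/W\}+\kappa_k/2\big].
$$
For large $M$ we have $\kappa_k/2\le d^2$, and $\sum_{k\in S}\kappa_k=o(1)$. So (A5) gives $\max_x|T(x)|\le M^{o(1)}Q_S(U^{(3)})$. Each $|T_j|$ is at most this maximum, and hence (A3) gives
$$
|\hat P_S|\le M^{1-\epsilon+o(1)}Q_S(U^{(3)}). \tag{A7}
$$

### A5.3 Verification of the conditions of Lemma 1

Define $A_S=\hat P_S/Q_S(U^{(2)})$, which is bounded. Condition (i) follows from (A6), (A7) and the independence of $U^{(2)}$ and $U^{(3)}$.

We also have
$$
E_\beta(A_S)=P_S(\beta)\,E_\beta\{1/Q_S(U^{(2)})\}.
$$
The second factor is unchanged when $\beta$ is replaced by $\beta+t\mathbf 1$. By (A6) and Jensen's inequality, it lies between $M^{-o(1)}/Q_S(\beta)$ and $M^{o(1)}/Q_S(\beta)$.

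The function $t\mapsto P_S(\beta+t\mathbf 1)$ is a nonnegative trigonometric polynomial of degree at most $\nu$. Each of its coefficients is bounded in modulus by its average, so that average is at least $Q_S(\beta)/(2\nu+1)$. This gives (ii).

If $S$ contains the valid candidate, then $P_S(\beta)=0$. Otherwise $E_\beta(A_S)\le M^{o(1)}\le M$. This gives (iii).

Lemma 1 now applies with $r=\sigma_A$. Letting $\epsilon\to0$ completes the proof of Theorem 3. ∎

## A6 Proof of Theorem 4

Rescale so that $V=1$. Write $Z_k=b_k+r_ke+\omega_k$, where $\omega$ is independent of $e$ and $\mathrm{Var}(\omega_k)\le1$.

**Attainable coverage.** Given $\omega$, the correction $g(e)=\gamma K^{-1}\sum_k\mathrm{sign}(Z_k)$ is nondecreasing in $e$, and $|g|\le\gamma$. Put $g_\pm=g\{\pm(c-\gamma)\}$.

Suppose that $e\le c+g_+$. If $e\ge c-\gamma$, then $e-g(e)\le e-g_+\le c$. If $e<c-\gamma$, then $e-g(e)\le c$ because $|g|\le\gamma$. Similarly, $e\ge-c+g_-$ implies $e-g(e)\ge-c$.

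Since $\sup|\phi'|=\phi(1)$, the conditional coverage is at least
$$
\Phi(c+g_+)-\Phi(-c+g_-)\ge2\Phi(c)-1+\phi(c)(g_+-g_-)-\phi(1)\gamma^2.
$$
Every candidate makes a nonnegative contribution to $g_+-g_-$. A valid candidate contributes $2\gamma/K$ when $|\omega_k|<r_k(c-\gamma)$. Taking expectations proves (5).

Now take $\gamma$ to be a sufficiently small multiple of $1/M$. The right side of (5) then exceeds $2\Phi(c)-1$ by at least a positive multiple of $M^{-2}$, uniformly for $c\in[z/2,z]$. Since $\Phi$ is Lipschitz, $c$ can be reduced below $z$ by a multiple of $M^{-2}$. This gives $c_1$.

**Unattainable coverage.** Consider an interval of half-length $c\in[z/2,z]$, and take $d\in(2c,3z]$. Put $m=\lfloor M\rfloor$. Let $\theta=jd$ with prior probability
$$
w_j=\frac2{m+1}\sin^2\Big(\frac{\pi j}{m+1}\Big)\qquad(j=1,\dots,m),
$$
and set $w_0=w_{m+1}=0$. Assign these $m$ points to candidates as in Appendix A2.1, and put $b_k=r_k(\theta-a_k)$. Then $Z_k=r_k(H-a_k)+\omega_k$, so $H$ is sufficient.

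The interval contains at most one of the points. Writing $f_j(x)=w_j\phi(x-jd)$, its average coverage is therefore at most
$$
\int\max_jf_j\le1-\sum_{j=0}^m\int\min(f_j,f_{j+1}). \tag{A8}
$$

The function
$$
y\mapsto\tfrac12\int\min\{(1+y)\phi(x),\,(1-y)\phi(x-d)\}\,dx
$$
is even, bounded on $[-1,1]$, and smooth on $(-1,1)$. It equals $\Phi(-d/2)$ at zero. So it is at least $\Phi(-d/2)-Cy^2$, with $C$ depending only on $\alpha$ for $d\in[z,3z]$. Taking $y=(w_j-w_{j+1})/(w_j+w_{j+1})$ gives
$$
\int\min(f_j,f_{j+1})\ge(w_j+w_{j+1})\Phi(-d/2)-2C\big(\sqrt{w_j}-\sqrt{w_{j+1}}\big)^2.
$$
Moreover,
$$
\sum_{j=0}^m\big(\sqrt{w_j}-\sqrt{w_{j+1}}\big)^2=4\sin^2\Big\{\frac{\pi}{2(m+1)}\Big\}\le\frac{\pi^2}{M^2}.
$$
Substituting into (A8) and letting $d\downarrow2c$, the minimum coverage is at most $2\Phi(c)-1+2C\pi^2/M^2$.

Coverage of $1-\alpha$ thus requires $z-c=O(M^{-2})$. For large $M$ this excludes $c=z/2$, and hence also every smaller $c$. For bounded $M$ the claim holds on increasing $c_2$. ∎
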